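\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Sp}{\operatorname{span}}
\newcommand{\Ad}{\operatorname{Ad}}

\title{The Least Maximum Degree of a Kochen--Specker System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kochen--Specker (KS) system is a finite set of directions whose
orthogonality relations rule out a noncontextual assignment of measurement
outcomes. Searches for small KS systems in three dimensions use the fact that,
in a minimal system, each vector is orthogonal to at least three others. We ask
the opposite question: how small can the \emph{largest} number of vectors
orthogonal to one vector be?

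We show that in every dimension $d\ge3$, real or complex, the answer is exactly
$\lfloor 3d/2\rfloor$, with all orthogonal pairs counted. For $d=3$ we prove
more. There is a KS system of 402 vectors in $\R^3$ in which every vector lies
in exactly two orthogonal bases and is orthogonal to nothing outside them. Its
orthogonality graph is the line graph of a cubic graph with no perfect matching.
\end{abstract}

\section{Introduction}

Quantum mechanics does not allow the outcomes of all measurements to be fixed
in advance, independently of which compatible measurements accompany them.
Kochen and Specker~\cite{KS} proved this by exhibiting a finite set of vectors,
now called a KS system, to which outcomes cannot be assigned consistently. The
contradiction comes from orthogonalities that tie different bases together. It
is therefore natural to ask how many such ties a single vector has to carry.

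Call the maximum degree of the orthogonality graph the \emph{degree} of a
system. The SAT encoding with which Li, Bright, and Ganesh~\cite{LBG} proved
that a three-dimensional KS system has at least 24 vectors requires every
vertex to have three neighbors and to lie in a triangle. One could hope to
strengthen it by requiring some vertex to have five neighbors, or to lie in
three triangles. The classical examples encourage this hope
(Table~\ref{tbl:known}). We show that neither requirement holds in general.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
System & $d$ & Vectors & Degree & $\lfloor 3d/2\rfloor$\\
\midrule
Peres \cite{Peres} & 3 & 33 & 8 & 4\\
Conway, Kochen \cite{Peres} & 3 & 31 & 8 & 4\\
Cabello, Estebaranz, Garc\'ia-Alcaine \cite{CEG} & 4 & 18 & 7 & 6\\
Lison\v{e}k, Badzi\c{a}g, Portillo, Cabello \cite{LBPC} & 6 & 21 & 10 & 9\\
\bottomrule
\end{tabular}
\caption{Degrees of some well-known KS systems, and the optimum.}
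\label{tbl:known}
\end{table}

\subsection{Original and Extended Systems}

Two definitions are distinguished in~\cite{LBG}. An \emph{original} KS system
may contain orthogonal pairs that lie in none of its bases, and an
\emph{extended} one may not. Completing every pair to a basis can raise the
degree, so the two definitions could give different answers. We use the
original definition in general, and in three dimensions we settle both.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The Optimal Degree in Every Dimension:} For $d\ge3$, the least
degree of a KS system in $\R^d$ or $\C^d$ is $\lfloor3d/2\rfloor$
(Theorem~\ref{thm:main}). The lower bound follows quickly from known graph
theory. Our work is in the matching constructions.

\item \textbf{Two Bases per Vector in Three Dimensions:} There is an extended
KS system in $\R^3$ in which every vector lies in exactly two bases
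(Theorem~\ref{thm:three}).

\item \textbf{Consequences for Graphs:} Some minimal KS graph in three
dimensions has only vertices of degree 3 and 4. Also, the edges of a cubic
graph with no perfect matching can be labeled by distinct directions in $\R^3$
so that two labels are orthogonal exactly when the edges meet
(Corollary~\ref{cor}).
\end{itemize}

\section{Background}

Nonzero collinear vectors are identified throughout.

\begin{definition}[\textbf{Vector System and Degree}]
A \textbf{vector system} is a finite set of pairwise noncollinear nonzero
vectors in $\R^d$ or $\C^d$. A \textbf{basis} of the system is a set of $d$
mutually orthogonal members. The \textbf{orthogonality graph} joins every
orthogonal pair of members. Its maximum degree is the \textbf{degree} of the
system.
\end{definition}

\begin{definition}[\textbf{KS System}]
A \textbf{coloring} assigns 0 or 1 to each vector so that every basis contains
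a 1 and no orthogonal pair consists of two 1s. A \textbf{KS system} is a vector
system that has no coloring.
\end{definition}

For $d=3$ these are the 010-colorings of~\cite{LBG}. As there, a \emph{KS graph}
is a subgraph of an orthogonality graph in $\R^3$ in which no independent set
meets all triangles. It is \emph{minimal} if no proper subgraph is a KS graph.
A real KS system is also a complex one with the same graph, so we prove the
lower bound over $\C$ and give constructions over $\R$.

\section{Previous Work}

Most work on simple KS systems concerns their size. In $\R^3$ the lower bound
has risen from 18~\cite{AOW} to 22~\cite{UW}, then to 24~\cite{KPS,LBG}, and
recently to 25~\cite{LG}. The constraints on minimal KS graphs used in these
searches come from Arends, Ouaknine, and Wampler~\cite{AOW}. Li and
Ganesh~\cite[Theorem~3]{LG} also showed by computer that no KS system of 20
vectors in $\R^3$ has every vector in at most two bases.
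Theorem~\ref{thm:three} shows that this does not extend to all orders.

In even dimensions there are \emph{parity proofs}, such as those
of~\cite{CEG,LBPC}, with an odd number of bases and every vector in two of
them. Counting incidences shows that this pattern is impossible for odd $d$.
For $d=4$, such a system with no further orthogonalities has degree at most 6,
so that case of our upper bound may be implicit in existing lists of parity
proofs. We know of no earlier study of the least degree.

The closest work to our three-dimensional construction is that of
Vor\'a\v{c}ek and Navara~\cite{VN}. They proved that a $\{0,1\}$-function on the
directions of $\R^3$ with odd sum on every basis is constant (see~\cite{NS} for
related configurations). The idea of forcing two directions to agree by summing
over bases modulo 2 is theirs. We need in addition to exclude every repeated
vector and every unplanned orthogonality from a complete KS system. Ibiapina
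and Silva~\cite[Question~6]{IS} asked whether a graph of chromatic index 4 can
have an orthogonal edge coloring in $\R^3$. Corollary~\ref{cor} gives one. If
repeated vectors and multiple edges are allowed, an example can also be
extracted from~\cite{VN}.

Chaining rotated copies of a gadget goes back to Kochen and Specker~\cite{KS},
and was studied systematically by Ramanathan et al.~\cite{Ram}. The gadget of
Section~\ref{sec:seed} was suggested by the eight-vector configuration
underlying the proof in~\cite{KS}. The combinatorial pattern of
Section~\ref{sec:skeleton} is modeled on the graphs without independent
transversals of Szab\'o and Tardos~\cite{ST}, built stepwise as by Haxell and
Wdowinski~\cite{HW}. Those are abstract graphs, with no vector realization
required.

\section{The Lower Bound}

Refining a theorem of King~\cite{King}, Christofides, Edwards, and
King~\cite[Theorem~2]{CEK} proved the following. \emph{A connected graph with
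clique number $\omega$ and maximum degree $\Delta$, where
$\omega\ge\frac23(\Delta+1)$, has an independent set meeting every maximum
clique, unless it is the strong product of an odd cycle of length at least $5$
with $K_{\omega/2}$.}

\begin{lemma}\label{lem:lower}
Every KS system in $\C^d$ has degree at least $\lfloor 3d/2\rfloor$.
\end{lemma}

\begin{proof}
Take an uncolorable component of the orthogonality graph. It contains a basis,
so $\omega=d$, and no independent set meets all its maximum cliques. If
$\Delta+1\le 3d/2$, it must be the exceptional graph. Its cliques $K_{d/2}$ then
span subspaces $V_1,\dots,V_{2k+1}$ with $V_{i+1}=V_i^\perp$ cyclically. Going
once around the cycle gives $V_1=V_1^\perp$, which is impossible.
\end{proof}

\section{The Construction in Three Dimensions}

\subsection{The Wire}\label{sec:wire}

The polynomial
\[ F(t)=5t^5-3t^4-4t^3-8t^2-5t-1 \]
changes sign between $1.7669$ and $1.7670$. Fix a root $t$ in this interval and
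put
\[ \alpha=\tfrac12(1+2t-t^2),\qquad \beta=\tfrac12(t^2-1),\qquad
   \eta=t^4-2t^3+2t^2+2t+1. \]
Both $\alpha\approx0.706$ and $\beta\approx1.061$ are positive. To avoid square
roots, we describe the wire in coordinates in which the inner product is
$\alpha x_1y_1+x_2y_2+\beta x_3y_3$. Let
\begin{align*}
v_1&=(1,1,1), & v_4&=\bigl(\tfrac{t^2+1}{2\alpha},1,1\bigr),\\
v_2&=(1,t,1), & v_5&=(t^2+1,\,2t^2,\,t^2-1),\\
v_3&=\bigl(1,t,\tfrac{t+1}{t-1}\bigr), &
v_6&=\bigl(t^2+1,\,\tfrac{\eta}{2t},\,t^2-1\bigr).
\end{align*}
Write $v^{(k)}$ for the direction orthogonal to $v$ and to the $k$th axis, and
set
\begin{gather*}
w_1=v_1^{(1)}=v_4^{(1)},\qquad w_2=v_1^{(2)}=v_2^{(2)},\qquad
w_3=v_2^{(3)}=v_3^{(3)},\\
w_4=v_5^{(2)}=v_6^{(2)},\qquad w_5=v_6^{(1)}.
\end{gather*}
Let $\sigma_k$ change the sign of the $k$th coordinate. On directions,
$\Gamma=\{1,\sigma_1,\sigma_2,\sigma_3\}$ is a group. The orbit of each $v_i$
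has four members and the orbit of each $w_i$ has two.

\begin{definition}[\textbf{Wire}]
A \textbf{wire} is an isometric copy of the union of these eleven orbits. Its
\textbf{ends} are the two members of the orbit of $w_5$.
\end{definition}

\begin{lemma}\label{lem:wire}
A wire has 34 vectors and 22 bases. Each end lies in one basis, every other
vector lies in two, and every orthogonal pair lies in a basis. The cosine
$\kappa$ of the angle between the ends satisfies $0.2<\kappa<0.21$.
\end{lemma}

The proof is a finite calculation, given in Section~\ref{sec:verify}.

\subsection{Closing a Loop}

We use the following fact. If $u$ and $v$ both differ from a direction $h$, then
only finitely many rotations about $h$ make $u$ equal or orthogonal to $v$.
Indeed, for unit vectors the inner product after rotating $u$ by $\varphi$ is
$a+b\cos(\varphi-\varphi_0)$ with $b\ne0$.

\begin{lemma}\label{lem:loop}
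There is a system in $\R^3$ with 134 vectors and 89 bases in which one vector
$c$ lies in one basis, every other vector lies in two, and every orthogonal
pair lies in a basis. Any coloring of it gives $c$ the value 1.
\end{lemma}

\begin{proof}
In ordinary coordinates let $c=(0,0,1)$ and
\[ h_0=(1,0,0),\ \ h_1=(\kappa,y,z),\ \ h_2=\tfrac1{\sqrt3}(1,1,1),\ \
   h_3=(y,\kappa,z),\ \ h_4=(0,1,0). \]
Here $y\approx0.76$ and $z\approx-0.61$ solve $y+z=(\sqrt3-1)\kappa$ and
$y^2+z^2=1-\kappa^2$. For $1\le i\le4$ we have $h_{i-1}\cdot h_i=\kappa$, so we
can place a wire with ends $h_{i-1},h_i$. Together with the basis
$\{h_4,h_0,c\}$ this gives a ring of five rigid \emph{bodies}, joined at the
\emph{hinges} $h_i$. It has $4\cdot34+3-5=134$ labeled vectors.

Any three cyclically consecutive hinges are linearly independent: up to nonzero
factors, the determinants are $z$, $y-z$, and $(\kappa-y)(\kappa+y-2z)$.
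Consider all placements of the ring with this independence property. Call two
labeled vectors \emph{bad} if they share no body and are equal or orthogonal.
Choose a placement with the fewest bad pairs. A sufficiently small perturbation
creates no new bad pair, so it cannot remove one either.

Suppose $u,v$ is bad. Choose bodies $Z\ni u$ and $Z'\ni v$ as close as possible
in the ring, hence at distance 1 or 2. Let $h$ be the hinge of $Z$ on the short
arc towards $Z'$. As a labeled vector, $h$ is not $u$ by the choice of $Z$, and
it is not $v$ because $v\notin Z$.

Rotate $Z$ slightly about $h$, and keep fixed the next two bodies on the side of
$h$, which include $Z'$. The remaining two bodies can be moved slightly to close
the ring again. This follows from the implicit function theorem: their common
hinge must be a unit vector with prescribed inner products with its two
neighboring hinges, and these three vectors are independent.

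The directions $u$ and $h$ differ, since they are different members of $Z$. If
$u=v$ as directions, the rotation therefore removes the bad pair. So our
placement has no coincidences at all. In particular $v$ differs from $h$ as a
direction, and the rotation also removes an orthogonality between $u$ and $v$.
Thus there are no bad pairs.

Every orthogonal pair now lies in one of the $4\cdot22+1=89$ bases of the
bodies. A pair determines its basis, so there are no other bases. Summing a
coloring $f$ over all bases gives $89=f(c)+2\sum_{u\ne c}f(u)$, so $f(c)=1$.
\end{proof}

\section{The Construction in Higher Dimensions}

In this section $d\ge4$, $m=\lfloor d/2\rfloor$, and $n=d-m$. Thus
$2\le m\le n\le m+1$, and the target degree is $d+m$. We build a disjoint union
of bases in which each vector has at most $m+1$ neighbors outside its own basis.

The plan is as follows. A \emph{seed} passes the value 1 from one
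$m$-dimensional subspace to another. A chain of seeds then makes two sets of
vectors exclude each other although they are not orthogonal. Finally, such
chains are attached to a \emph{skeleton} of bases so as to give a contradiction.

\begin{definition}[\textbf{Oblique Subspaces}]
Subspaces $P$ and $Q$ are \textbf{oblique} if neither $P$ nor $P^\perp$ is
orthogonal to $Q$ or to $Q^\perp$.
\end{definition}

For a subspace $R$ of dimension $m$, put $G_R=SO(R)\times SO(R^\perp)$. Since
$m,n\ge2$, the spaces $R$ and $R^\perp$ are nonisomorphic irreducible real
representations of $G_R$. Hence its only nonzero invariant subspaces are $R$,
$R^\perp$, and $\R^d$.

\subsection{The Seed}\label{sec:seed}

\begin{lemma}\label{lem:seed}
There are a system $Z$ in $\R^d$, disjoint subsets $A,B\subset Z$ with $|A|=n$
and $|B|=m+1$, and oblique $m$-dimensional subspaces $U,V$ such that:
\begin{enumerate}
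\item every coloring of $Z$ has a 1 in $A\cup B$;
\item the vectors of $A\cup B$ have degree $d-1$, and the others have degree at
most $d+m$;
\item $Z\cap U^\perp=A$, $Z\cap V=B$, and $Z\cap U=Z\cap V^\perp=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\R^d=\R^4\oplus S_1\oplus S_2$ orthogonally, with $\dim S_1=m-2$ and
$\dim S_2=n-2$. In $\R^4$ take
\begin{align*}
p_1&=(1,0,0,1), & p_2&=(1,0,0,-1),\\
q_1&=(1,1,1,0), & q_2&=(1,-1,0,0),\\
q_3&=(1,1,-2,0), & q_4&=(0,0,0,1),\\
r_1&=(2,-1,2,3), & r_2&=(8,5,-10,3),\\
s_1&=(0,1,0,-1), & s_2&=(2,-1,0,-1).
\end{align*}
Two of these ten vectors are orthogonal exactly when they have the same letter.
The next table lists which of them lie in five planes.
\begin{center}
\begin{tabular}{lll}
\toprule
Plane & Equations that it satisfies & Members\\
\midrule
$\Sp(p_1,p_2)$ & $x_2=x_3=0$ & $p_1,p_2,q_4$\\
$\Sp(r_1,r_2)$ & $x_3=-2x_2,\ x_1=x_2+x_4$ & $r_1,r_2,p_1,q_3$\\
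$\Sp(s_1,s_2)$ & $x_3=x_1+x_2+x_4=0$ & $s_1,s_2,p_2,q_2$\\
$\Sp(r_1,s_1)$ & $x_1=x_3=x_2+x_4$ & $r_1,s_1,q_1$\\
$\Sp(r_2,s_2)$ & $5x_2+x_3=5x_4$ & $r_2,s_2$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Pi_p,\Pi_r,\Pi_s$ be the orthogonal complements in $\R^4$ of the first
three planes. No two of them are orthogonal. None equals either of the last two
planes, because none of the ten vectors is orthogonal to both an $r_i$ and an
$s_i$.

Turn the ten lines and the three planes $\Pi_p,\Pi_r,\Pi_s$ into thirteen
\emph{parts}, as follows. Add $S_1$ to $q_3,r_1,\Pi_p,\Pi_s$, add $S_2$ to
$p_2,q_4,s_2,\Pi_r$, and leave the others unchanged. The parts with a given
letter form an orthogonal decomposition of $\R^d$.

Choose a generic orthonormal basis $[\pi]$ of each part $\pi$, and let $Z$ be
the union. By genericity the chosen vectors are distinct, and two from different
parts are orthogonal only if the parts are. Likewise, a chosen vector lies in
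one of the subspaces $U^\perp,V$ defined below only if its whole part does.
Thus $Z$ consists of four bases, and the edges between them form exactly the
three complete bipartite graphs
\[ [\Pi_p]\times[q_4],\qquad [\Pi_r]\times([p_1]\cup[q_3]),\qquad
   [\Pi_s]\times([p_2]\cup[q_2]). \]
All their sides have at most $n$ vectors. Put
\begin{align*}
A&=[r_2]\cup[s_2], & U^\perp&=\Sp A=\Sp(r_2,s_2)\oplus S_2,\\
B&=[q_1]\cup[r_1]\cup[s_1], & V&=\Sp B=\Sp(r_1,s_1)\oplus S_1.
\end{align*}
Property 2 is now clear. The table gives $Z\cap U^\perp=A$ and $Z\cap V=B$. Each
of $A$ and $B$ meets two different bases, and their members have no neighbors
outside their own bases. So no vector of $Z$ is orthogonal to all of $A$ or to
all of $B$, which completes property 3.

If $U$ and $V$ were not oblique, we would have $V\subseteq U^\perp$, or
$U^\perp\subseteq V$, or $U=V$. Each contradicts property 3.

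Finally, suppose a coloring vanishes on $A\cup B$. Then $[\Pi_r]$ and $[\Pi_s]$
each contain a 1, so $[p_1],[p_2],[q_2],[q_3]$ contain none. Hence $[\Pi_p]$ and
$[q_4]$ each contain a 1, although they are orthogonal.
\end{proof}

\subsection{Linking Two Sets of Vectors}

Let $K=O(U)\times O(U^\perp)$, with Lie algebra $\mathfrak k$, and fix
$\gamma\in O(d)$ with $\gamma U=V$. For a word $k=(k_1,\dots,k_N)\in K^N$ with
$N\ge1$, put
\[ \Phi(k)=\gamma k_1\gamma k_2\cdots\gamma k_N. \]
Call $k$ \emph{regular} if $\Phi\colon K^N\to O(d)$ is a submersion at $k$.

\begin{lemma}\label{lem:reach}
Every element of $O(d)$ equals $\Phi(k)$ for some regular word $k$.
\end{lemma}

\begin{proof}
The values of $\Phi$ form a semigroup $\Sigma$. Its closure $H$ is a closed
subsemigroup of a compact group, hence a subgroup. It contains $\gamma$ and
$\gamma K$, so it contains $K$ and $G_V\subseteq\gamma K\gamma^{-1}$.

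The group $G_V$ does not preserve $U$, because $U\ne V,V^\perp$. So the Lie
algebra of $H$ is strictly larger than $\mathfrak k$. The representation
$\mathfrak{so}(d)/\mathfrak k\cong U\otimes U^\perp$ of $K$ is irreducible, so
this Lie algebra is $\mathfrak{so}(d)$. Since $K$ contains a reflection,
$H=O(d)$.

Let $T(k)\subseteq\mathfrak{so}(d)$ be the image of the derivative of $\Phi$ at
$k$, right-translated to the identity. For a concatenation $kk'$, the space
$T(kk')$ contains $T(k)$. Varying the last letter shows that it also contains
$\Ad(\Phi(k)\Phi(k'))\mathfrak k$.

Choose $k$ with $\dim T(k)$ maximal. Then $T(kk')=T(k)$ for all $k'$, so by
density $T(k)$ contains $\Ad(g)\mathfrak k$ for all $g\in O(d)$. These spaces
contain the generators of all plane rotations, so $k$ is regular. The regular
words near $k$ map onto an open set $\Omega$. For any $g\in O(d)$, the open set
$\Omega^{-1}g$ meets $\Sigma$. Thus $g$ is the value of a word with a regular
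initial segment, and such a word is regular.
\end{proof}

\begin{lemma}\label{lem:link}
Let $S$ be a system in $\R^d$, and let $X,Y\subseteq S$ be disjoint sets of at
most $m+1$ vectors each. Suppose that $\Sp X$ and $\Sp Y$ are oblique, of
dimensions $m$ and $n$, and that $S\cap\Sp X=X$ and $S\cap\Sp Y=Y$. Let
$\mathcal F$ be a finite family of subspaces $M$, each with $M^\perp$ contained
in neither $\Sp X$ nor $\Sp Y$. Then there is a system $L$, disjoint from $S$,
such that:
\begin{enumerate}
\item no coloring of $S\cup L$ has a 1 in both $X$ and $Y$;
\item each vector of $L$ has degree at most $d+m$ in $S\cup L$;
\item each vector of $X\cup Y$ has at most $m+1$ neighbors in $L$, and the other
vectors of $S$ have none;
\item no vector of $L$ lies in a member of $\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $M\in\mathcal F$, temporarily add to $S$ a vector of $M^\perp$ outside
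$\Sp X\cup\Sp Y$. Then property 4 follows from property 3. The added vectors
play no part in the proof of property 1 and are discarded afterwards.

\emph{The ring.} Choose $g_0,g_*\in O(d)$ with $g_0V=\Sp X$ and
$g_*U^\perp=\Sp Y$. By Lemma~\ref{lem:reach} there is a word
$k=(k_1,\dots,k_N)$ with $\Phi(k)=g_0^{-1}g_*$ that is a concatenation of three
regular \emph{blocks}. For $1\le i\le N$ put
\[ g_i=g_0\Phi(k_1,\dots,k_i),\qquad R_i=g_{i-1}V=g_iU. \]
The \emph{bodies} are $Z_0=S$ and $Z_i=g_iZ$ for $0<i<N$. With indices modulo
$N$ they form a ring, in which the \emph{hinge} $R_i$ lies between $Z_{i-1}$ and
$Z_i$. Consecutive hinges are oblique. For $R_N=(\Sp Y)^\perp$ and $R_1=\Sp X$
this is a hypothesis, and for the others it follows from Lemma~\ref{lem:seed}.

Call the pairs in $(Z_{i-1}\cap R_i)\times(Z_i\cap R_i^\perp)$ \emph{intended}.
They are the orthogonal pairs
\[ X\times g_1A,\qquad g_{i-1}B\times g_iA\quad(1<i<N),\qquad g_{N-1}B\times Y. \]
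Call two labeled vectors in different bodies \emph{bad} if they are equal, or
orthogonal but not intended. Among words with the given product and with three
regular blocks of the given lengths, choose one with the fewest bad pairs. As
before, no sufficiently small perturbation can remove a bad pair.

\emph{There are no bad pairs.} Suppose there is one. Its two bodies divide the
hinges into two arcs. Each body cuts at most one block, so some block lies
entirely in one arc. Name the pair $u\in Z_i$, $v\in Z_j$ so that the
\emph{other} arc is $R_{i+1},\dots,R_j$.

We may change the letters $k_{i+1},\dots,k_j$ slightly and independently, because
a small change within the regular block restores the product. Seen from $Z_j$,
changing $k_l$ turns the bodies $Z_i,\dots,Z_{l-1}$ by an arbitrary small
element of $G_{R_l}$. This remains true if the arc passes through $S$, since the
frames $g_0$ and $g_N=g_*$ are both fixed relative to $S$.

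By analyticity, the images of a vector under a neighborhood of the identity in
$G_R$ span the same subspace as its whole $G_R$-orbit. This subspace is $R$ or
$R^\perp$ if the vector lies there, and is $\R^d$ otherwise.

Suppose the arc has at least two hinges. Turning at $R_{i+1}$ moves $u$ through
a set whose span contains $R_{i+1}$ or $R_{i+1}^\perp$. By obliqueness, this span
lies in neither $R_{i+2}$ nor $R_{i+2}^\perp$. Turning at both hinges therefore
moves $u$ through a set that spans $\R^d$. So $u$ can be moved off the line $v$,
or off the hyperplane $v^\perp$, a contradiction.

Suppose the arc has a single hinge $R$. Then $u$ moves through a set whose span
has dimension at least 2, so an equality can be removed. An orthogonality can
be removed unless $(u,v)\in R\times R^\perp$ or $(u,v)\in R^\perp\times R$. Pairs
of the first kind are intended. Pairs of the second kind do not exist, because
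one of the two bodies is a copy of $Z$, and $Z\cap V^\perp=Z\cap U=\emptyset$.
This is again a contradiction.

\emph{Conclusion.} Let $L=Z_1\cup\dots\cup Z_{N-1}$. The only edges between
bodies are the intended ones, which gives properties 2 and 3. If a coloring has
a 1 in $X$, it has none in $g_1A$, hence one in $g_1B$, hence none in $g_2A$,
and so on. It ends with a 1 in $g_{N-1}B$ and none in $Y$.
\end{proof}

\subsection{The Skeleton}\label{sec:skeleton}

The skeleton is a disjoint union of bases. Its vectors are partitioned into
\emph{ports}, and the ports are paired into \emph{links}.

A \emph{trio} consists of three bases $E_1,E_2,E_3$, each with one \emph{marked}
vector. The three marked vectors will be coplanar. The trio is partitioned into
five ports and a remainder $W$, with the following numbers of vectors from each
basis. All three marked vectors go into $X^3$.
\begin{center}
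\begin{tabular}{c|cccccc}
 & $X^1$ & $Y^1$ & $X^2$ & $Y^2$ & $X^3$ & $W$\\ \hline
$E_1$ & $m$ & 0 & 1 & 0 & 1 & $n-2$\\
$E_2$ & 0 & $n$ & $m-1$ & 0 & 1 & 0\\
$E_3$ & 0 & 0 & 0 & $n$ & $m-1$ & 1\\ \hline
Total & $m$ & $n$ & $m$ & $n$ & $m+1$ & $n-1$
\end{tabular}
\end{center}
Link $X^1$ to $Y^1$, and $X^2$ to $Y^2$.

A \emph{strand} of length $r\in\{m,n\}$ consists of trios numbered $1,\dots,r$
and one further basis $E_0=C_0\cup\{h_1,\dots,h_m\}$, where $|C_0|=n$. Its
additional ports are $C_0$, the sets $C_j=W_j\cup\{h_j\}$ for $1\le j\le m$, and
$C_{m+1}=W_{m+1}$ if $r=m+1$. Link $X^3_j$ to $C_{j-1}$ for $1\le j\le r$. The
last port $C_r$ has $n$ vectors when $r=m$, and $m$ vectors when $r=n$.

The \emph{skeleton} consists of two strands, of lengths $m$ and $n$, with their
last ports linked.

\begin{lemma}\label{lem:logic}
If every basis of the skeleton contains a 1, then some link has a 1 in both of
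its ports.
\end{lemma}

\begin{proof}
Suppose not. In each trio, $X^3\cup W$ contains a 1. Otherwise $Y^2$ would
contain one, $X^2$ would not, and so both $X^1$ and $Y^1$ would. Hence a 1 in
$C_{j-1}$ forces a 1 in $W_j\subseteq C_j$. The 1 of $E_0$ lies in some $C_i$
with $i\le m$. So the last ports of both strands contain a 1, a contradiction.
\end{proof}

\begin{lemma}\label{lem:place}
The skeleton can be realized as a system $S$ in $\R^d$ so that:
\begin{enumerate}
\item vectors in different bases are distinct and not orthogonal;
\item each port $X^3$ spans a space of dimension $m$, the other ports are
linearly independent, and $S\cap\Sp X=X$ for every port $X$;
\item the spans of any two different ports are oblique.
\end{enumerate}
\end{lemma}

\begin{proof}
Three facts can be read off from the construction:
\begin{itemize}
\item[(i)] every basis meets at least three ports;
\item[(ii)] no basis contains two whole ports;
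\item[(iii)] the only port that meets all three bases of a trio is its $X^3$.
\end{itemize}

Consider all placements of the bases in which each marked triple is linearly
dependent. They are parametrized by a connected real-analytic manifold. For a
trio, choose an element of $SO(d)$ and two angles to place the marked vectors,
and three elements of $SO(d-1)$ to complete the bases. For a basis $E_0$, choose
an element of $SO(d)$. On this manifold, finitely many analytic functions, none
identically zero, are simultaneously nonzero somewhere. So it suffices to meet
each nonvanishing condition below in a placement of its own.

We use placements by standard basis vectors. Give each vector an \emph{index} in
$\{1,\dots,d\}$, bijectively on each basis, so that every marked triple has a
repeated index. A partial assignment extends to such an assignment if it is
injective on each basis and already indexes every marked triple in this way.

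\emph{Nonorthogonality.} Give two vectors from different bases the index 1, and
give all other marked vectors the index 2. The two vectors then have nonzero
inner product.

\emph{Independence.} Let $I$ be a set of at most $d-1$ vectors containing no
whole marked triple. Give its members distinct indices less than $d$. If a
marked triple meets $I$, give its remaining members the index of one of its
members in $I$. Give all other marked triples the index $d$. In this placement
$I$ is independent, so generically all such sets $I$ are independent. This
completes property 1.

For a port $X$, let $X^\circ$ be $X$ with one marked vector deleted, or $X$ itself
if it has none. Generically $\Sp X^\circ=\Sp X$. For $s\notin X$, the set
$X^\circ\cup\{s\}$ has at most $n+1\le d-1$ members and contains no marked
triple. It is therefore independent, which gives property 2.

\emph{Obliqueness.} Let $X\ne Y$ be ports. Their spans are not orthogonal, by
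property 1 and (ii). Neither span contains the other, by property 2. It remains
to show that their orthogonal complements are not orthogonal.

By (iii), we may form $X^\circ$ and $Y^\circ$ by deleting marked vectors whose
bases do not meet the other port. Multiply the orthogonal projections onto
$(\Sp X^\circ)^\perp$ and $(\Sp Y^\circ)^\perp$, and clear denominators with the
two Gram determinants. The result is an analytic matrix function, and we need
one placement in which it is nonzero.

Form a bipartite multigraph with vertices $X^\circ,Y^\circ$ on one side and the
bases on the other. Each vector of $X^\circ\cup Y^\circ$ is an edge joining its
port to its basis. By (i) and $n\le d-1$, all degrees are at most $d-1$.
K\"onig's edge-coloring theorem gives indices in $\{1,\dots,d-1\}$ that are
distinct within $X^\circ$, within $Y^\circ$, and within each basis.

Give a deleted marked vector the index of another member of its triple. This
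causes no conflict, because its basis does not meet the other port. Give all
remaining marked triples the index $d$. Now $X^\circ$ and $Y^\circ$ are each
independent, and both are orthogonal to the $d$th standard vector. So the product
of the projections is nonzero.
\end{proof}

\section{Results}

\begin{theorem}\label{thm:three}
There is a KS system in $\R^3$ with 402 vectors and 268 bases in which every
vector lies in exactly two bases and every orthogonal pair lies in a basis.
\end{theorem}

\begin{proof}
Start with a basis $\{c_1,c_2,c_3\}$. For $i=1,2,3$ in turn, attach a copy of the
system of Lemma~\ref{lem:loop} with $c=c_i$. Rotate the copy about $c_i$ so that
none of its 133 other vectors is equal or orthogonal to an earlier vector other
than $c_i$. Only finitely many angles are excluded. The result has
$3\cdot134$ vectors and $3\cdot89+1$ bases, with the stated incidences. A
coloring would give the value 1 to each of $c_1,c_2,c_3$, which is impossible.
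\end{proof}

Two of the three copies already give a contradiction, as in the doubling
argument of~\cite{UW}. So there is an original KS system of degree 4 with 268
vectors.

\begin{theorem}\label{thm:main}
For every $d\ge3$, the least degree of a KS system in $\R^d$, and also in
$\C^d$, is $\lfloor3d/2\rfloor$. For $d=3$ the same holds for extended KS
systems.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound, and Theorem~\ref{thm:three} attains
it for $d=3$.

For $d\ge4$, start with the system of Lemma~\ref{lem:place}. In every link, one
port spans dimension $m$ and the other spans dimension $n$. Apply
Lemma~\ref{lem:link} to the links one at a time. At each step, let $S$ be the
system built so far, and let $\mathcal F$ consist of the spans of the ports of
all later links. Obliqueness gives the hypothesis on $\mathcal F$. Property 4 of
that lemma preserves the equality $S\cap\Sp X=X$ for every later port $X$.

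A skeleton vector starts with degree $d-1$ and gains at most $m+1$ neighbors, all
from its own link. Any other vector has degree at most $d+m$ when it is added,
and gains no neighbors later. So the final degree is at most
$d+m=\lfloor3d/2\rfloor$. By Lemma~\ref{lem:logic} and property 1 of
Lemma~\ref{lem:link}, the final system has no coloring.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item Some minimal KS graph in three dimensions has all degrees in $\{3,4\}$ and
every vertex in at most two triangles.
\item There is a simple cubic graph on 268 vertices, with no perfect matching,
whose line graph is the orthogonality graph of a system in $\R^3$. In
particular it has chromatic index 4 and an orthogonal edge coloring in $\R^3$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take a minimal KS subgraph of the graph in
Theorem~\ref{thm:three}. Minimal KS graphs have minimum degree at least
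3~\cite{AOW}. For the second part, take the bases in Theorem~\ref{thm:three} as
vertices and the vectors as edges. Two bases share at most one vector, so the
graph is simple. A perfect matching would be a coloring of the system.
\end{proof}

\section{Verification of the Wire}\label{sec:verify}

The only numerical estimates needed for Lemma~\ref{lem:wire} show that certain
quantities are nonzero or bound $\kappa$. They all follow from
$1.7669<t<1.7670$. Every orthogonality is an exact identity.

\begin{proof}[Proof of Lemma~\ref{lem:wire}]
\emph{The bases.} We claim that the following triples are orthogonal:
\begin{gather*}
\{v_1,\sigma_1v_4,w_1\},\qquad \{v_1,\sigma_2v_2,w_2\},\qquad
\{v_2,\sigma_3v_3,w_3\},\\
\{v_4,\sigma_3v_3,\sigma_1v_5\},\qquad \{v_5,\sigma_2v_6,w_4\},\qquad
\{v_6,\sigma_1v_6,w_5\}.
\end{gather*}
The orthogonalities involving a $w_i$ hold by definition. Seven of the other
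eight are the polynomial identities
\begin{gather*}
1+\beta=\tfrac12(t^2+1),\qquad \alpha+\beta=t,\qquad
\alpha+t^2=\tfrac12(t+1)^2,\\
\tfrac12(t^2+1)+t=\tfrac12(t+1)^2,\qquad
2t^2+\tfrac12(t^2-1)^2=\tfrac12(t^2+1)^2,\\
\alpha(t^2+1)+\tfrac12(t+1)^2(t^2-1)=2t^3,\qquad
\alpha(t^2+1)^2+\beta(t^2-1)^2=t\eta.
\end{gather*}
The eighth, $v_6\perp\sigma_1v_6$, follows from
\[ \eta^2-4t^2\bigl(\alpha(t^2+1)^2-\beta(t^2-1)^2\bigr)=(t-1)(t^2+1)F(t)=0. \]

\emph{Distinctness and incidences.} For $k=1,2,3$, let $\rho_k$ be the ratio of
the two coordinates other than the $k$th, as follows.
\begin{center}
\begin{tabular}{c|cccccc}
 & $v_1$ & $v_2$ & $v_3$ & $v_4$ & $v_5$ & $v_6$\\ \hline
$\rho_1=x_2/x_3$ & 1 & 1.77 & 0.49 & 1 & 2.94 & 1.27\\
$\rho_2=x_1/x_3$ & 1 & 1 & 0.28 & 2.92 & 1.94 & 1.94\\
$\rho_3=x_2/x_1$ & 1 & 1.77 & 1.77 & 0.34 & 1.51 & 0.65
\end{tabular}
\end{center}
The entries are correct to within $0.01$. They show that the eleven orbits are
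distinct, so there are $6\cdot4+5\cdot2=34$ vectors. Under $\Gamma$, each of the
first five bases has four images and the last has two. This gives 22 bases, and
the incidences are as stated. It remains to exclude further orthogonal pairs.

\emph{Two $v$-orbits.} The inner products between the orbits of $v_i$ and $v_j$
have the form $\pm a_1\pm a_2\pm a_3$, where $a_1,a_2,a_3>0$ are the three terms
of the inner product of $v_i$ and $v_j$. One of them vanishes exactly when
\[ \delta_{ij}=2\max(a_1,a_2,a_3)-(a_1+a_2+a_3) \]
is zero. In that case each vector of one orbit has exactly one neighbor in the
other. The values of $\delta_{ij}$ are as follows, with nonzero entries correct to
within $0.1$.
\begin{center}
\begin{tabular}{c|rrrrrr}
 & $v_1$ & $v_2$ & $v_3$ & $v_4$ & $v_5$ & $v_6$\\ \hline
$v_1$ & $-0.6$ & 0 & 1.4 & 0 & 1.1 & $-2.0$\\
$v_2$ & & 1.4 & 0 & $-0.8$ & 5.9 & $-0.4$\\
$v_3$ & & & 10.0 & 0 & 0 & 0.5\\
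$v_4$ & & & & 4.0 & 0 & 3.6\\
$v_5$ & & & & & 22.2 & 0\\
$v_6$ & & & & & & 0
\end{tabular}
\end{center}
The eight zeros are the orthogonalities already listed.

\emph{A $v$-orbit and a $w$-orbit.} A vector in the orbit of $v_j$ has a neighbor
in the orbit of $v_i^{(k)}$ exactly when $\rho_k(v_i)=\rho_k(v_j)$, and then it
has only one. The table of ratios gives only the pairs already listed.

\emph{Two $w$-orbits.} Vectors from different coordinate planes share exactly one
nonzero coordinate, so they are not orthogonal. Within a coordinate plane we use
\[ v^{(1)}=(0,\beta,-\rho_1),\qquad v^{(2)}=(\beta,0,-\alpha\rho_2),\qquad
   v^{(3)}=(\rho_3,-\alpha,0). \]
An orthogonality would require the product of the two ratios to equal
$\beta\approx1.06$, $\beta/\alpha\approx1.50$, or $\alpha\approx0.71$,
respectively. The products that occur are approximately $1,1.27,1.60$ in the
first plane, $1,1.94,3.77$ in the second, and $3.12$ in the third. So there is
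no such orthogonality.

Thus every orthogonal pair lies in one of the 22 bases, and there are no other
bases. Finally, the ends are $(0,\beta,\pm\rho)$ with
$\rho=\rho_1(v_6)\approx1.266$, so
$\kappa=(\rho^2-\beta)/(\rho^2+\beta)\approx0.203$.
\end{proof}

\section{Conclusion}

In every dimension $d\ge3$, a vector system of degree less than
$\lfloor3d/2\rfloor$ can be colored, and some real system of that degree cannot.
In three dimensions, two bases per vector are enough for the KS theorem. A
search for KS graphs therefore cannot assume a vertex of degree 5, or a vertex
in three triangles, unless the assumption is proved for the order being searched.

We have not tried to minimize the size of these systems. For $d\ge4$ our
argument gives no explicit bound on it, and we have not determined the least
degree of extended systems. In $\R^3$, the smallest KS system of degree 4 has at
least 25 vectors by~\cite{LG}, and at most 268. Graphs of maximum degree 4 form a
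much smaller search space than general KS candidates, so exhaustive methods may
be able to narrow this gap.

\end{document}
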